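# An exact and local Monte Carlo method for infinite-dimensional diffusion bridges

Claude

*Autonomous unpublished manuscript*

### Abstract

We show that a stochastic reaction-diffusion system, conditioned on its entire terminal profile, can be simulated with no truncation, discretisation or burn-in error. The reaction term is smooth and bounded, and need not be a gradient. For every time horizon and every Hölder continuous terminal profile, the values of the bridge at finitely many points are sampled exactly at finite expected cost. If the horizon is short, or the linear damping dominates the reaction term, a second algorithm achieves an expected cost that is polynomial in the number of points and their inverse separation. This bound depends neither on the length of the spatial domain nor on the horizon. The proofs combine changes of variables that remove the stochastic integral from the Girsanov density with a recursive form of subsampling.

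***Keywords:** diffusion bridge, stochastic partial differential equation, exact simulation, subsampling, local algorithm, non-conservative drift*

## 1 Introduction

Stochastic reaction-diffusion equations model spatially extended systems that are subject to noise. We study the system

$$\partial_t u=\partial_x^2u-\mu u+f(u)+\dot W,\qquad u(0,\cdot)=u_0, \tag{1}$$

on a circle of length $L$. Here $u$ takes values in $\mathbb R^q$, $\mu\ge0$, and $\dot W$ is space-time white noise. Our goal is to sample $u$ on $[0,T]$ given $u(T,\cdot)=v$. Both the state and the conditioning of this *diffusion bridge* are infinite-dimensional.

Bridges describe transitions between prescribed states. They are also the missing data in likelihood inference from discrete observations (Roberts and Stramer, 2001). In both settings one wants a sampler that is unbiased and remains affordable for large systems.

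Bierkens, Grazzi, van der Meulen and Schauer (2021) approach this problem by running a Zig-Zag process on the Faber-Schauder coefficients of the path, truncated at level $N$. They replace path integrals by *subsampling*, and their *fully local* implementation updates a coordinate only when it is needed. The method requires a conservative drift. Their informal analysis predicts a cost that grows with $T$, with $N$ and with the dimension $d$, and points to discretised stochastic partial differential equations as a case where locality should help. We ask whether subsampling and locality can remove the dependence on all three parameters.

In finite dimension, exact simulation is well developed. Beskos, Papaspiliopoulos and Roberts (2006) treat gradient drifts by rejection, at a cost for bridges that is exponential in $T$. Mider et al. (2019) give a discretisation-free Markov chain for scalar bridges with cost linear in $T$. Blanchet and Zhang (2020) sample general multivariate diffusions at infinite expected cost. Blanchet, Jin and Liu (2026) obtain finite expected cost for uniformly elliptic diffusions and bridges, polynomial in $T$ for fixed dimension. Their bridge sampler uses a grid in state space and is tied to finite dimension.

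In infinite dimension, Goldys and Maslowski (2008) express transition densities through the linear bridge. Pieper-Sethmacher, van der Meulen and van der Vaart (2025) use guided processes to condition on a finite-dimensional observation, and Baker et al. (2024) learn the conditioned drift. These samplers are implemented after discretisation. We know of no earlier exact sampler for the bridge of a nonlinear stochastic partial differential equation.

### 1.1 Approach

#### 1.1.1 Removing the stochastic integral

The Girsanov density of (1) contains $\int f(u)\cdot \mathrm dW$, which cannot be subsampled directly. The usual remedy is Itô's formula. It needs a gradient drift, and for (1) it produces a divergent trace term.

Instead we write $u$ as the image of a Gaussian field under a map that leaves the terminal profile unchanged. The resulting density involves only Lebesgue integrals. We use two such maps. The first is adapted and works for every $f$ and $T$. The second anticipates the future and needs a weak nonlinearity, but its log-density has a bounded, spatially decaying influence on the field.

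#### 1.1.2 Recursive subsampling

The second representation leads to a Langevin equation, run from time $-\infty$, whose present state is an exact bridge. We never solve this equation. A request for its value at one point generates, by subsampling, requests at a random number of other points. These requests form a subcritical tree, and this is why the cost does not depend on $L$ or $T$. A final rejection step turns the resulting unbiased estimates into an exact sample.

### 1.2 Contributions of the paper

For smooth bounded $f$, conservative or not, we prove the following.

(a) The bridge is well defined for every Hölder continuous $v$ (Proposition 3.1).

(b) For all $T$ and $L$, its values at any $m$ points can be sampled exactly at finite expected cost (Theorem 4.5).

(c) Let $T_*=\min(T,1/\mu)\le1$ and $L\ge1$. Suppose that $\sqrt{T_*}$ is small relative to the sizes of $f$, $u_0$ and $v$. Then the expected cost is at most $C(m/\Delta)^C$, where $\Delta$ is the separation of the points and $C$ is independent of $L$ and $T$ (Theorem 5.4).

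Several tools come from earlier work.

- The adapted map is a time-shifted Girsanov transformation in the spirit of Mattingly and Suidan (2005), with a pulling term as in Delyon and Hu (2006). The anticipating map gives a formula of the type due to Ramer (1974).
- Langevin equations on path space were studied by Hairer, Stuart and Voss (2007).
- Section 4.1 adapts Poisson estimators (Wagner, 1988; Beskos, Papaspiliopoulos and Roberts, 2006) and smooth Bernoulli factories (Nacu and Peres, 2005; Holtz, Nazarov and Peres, 2011). Rejection based on an estimated log-density is also used by Chen et al. (2026).
- Backward exploration is familiar from perfect sampling of Gibbs measures (Ferrari, Fernández and Garcia, 2002; Anand and Jerrum, 2022) and from branching representations of nonlinear equations (Henry-Labordère et al., 2019).

### 1.3 Outline

Section 2 introduces the linear bridge and the model of computation. Section 3 derives the two representations. Section 4 develops the subsampling tools and proves (b). Section 5 proves (c), and Section 6 discusses limitations. Kernel estimates are proved in Appendix A.

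## 2 Preliminaries

### 2.1 Notation and assumptions

Let $\mathbb T=\mathbb R/L\mathbb Z$, $D=[0,T]\times\mathbb T$ and $A=\partial_x^2-\mu$. Points of $D$ are written $z=(t,x)$ and $w=(s,x')$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum over points and components, and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. Kernels are identified with integral operators acting on each component.

Fix $\alpha\in(0,1/2)$ and put $\beta=1-\alpha/2\in(3/4,1)$. Let $\mathcal V$ be the closure of the trigonometric polynomials in the Hölder norm $\|\cdot\|_\alpha$. It contains every function that is Hölder continuous with an exponent larger than $\alpha$.

**Assumption 2.1.** The components of $f:\mathbb R^q\to\mathbb R^q$ and their partial derivatives up to order $8q+3$ are continuous and bounded by a known constant $\|f\|$. The profile $u_0$ is continuous, $v\in\mathcal V$, and a number $V\ge1+\|u_0\|_\infty+\|v\|_\alpha$ is known.

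This assumption holds throughout.

**Definition 2.2.** The *bridge* of (1) is a family $(\mathbb P^v)_{v\in\mathcal V}$ of laws on $C(D;\mathbb R^q)$ that is a conditional distribution of $u$ given $u(T)=v$ and is weakly continuous in $v$.

Put $T_*=\min(T,1/\mu)$. The field $T_*^{-1/4}u(T_*t,\sqrt{T_*}x)$ solves (1) with parameters $T/T_*$, $\mu T_*$, $L/\sqrt{T_*}$ and reaction term $T_*^{3/4}f(T_*^{1/4}\,\cdot)$. Except in the statements of Theorems 4.5 and 5.4 and in Section 5.4, we therefore assume that

$$T=1,\ 0\le\mu\le1\qquad\text{or}\qquad \mu=1,\ T\ge1. \tag{2}$$

Constants $C$ depend only on $q$, $\alpha$ and $\min(L,1)$. The exceptions are Sections 3.1 and 4.2, where they may depend on all the data.

### 2.2 The linear bridge

Let $P_r$ be the kernel of $e^{rA}$ and $G(z,w)=\mathbf 1_{s<t}P_{t-s}(x-x')$. The mild solution of (1) is the unique solution of

$$u=X+Gf(u),\qquad X(z)=(e^{tA}u_0)(x)+\int G(z,w)\,W(\mathrm dw).$$

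With $Q_t=\int_0^te^{2rA}\mathrm dr$ and $K_t=e^{(T-t)A}Q_tQ_T^{-1}$, define

$$\bar u_v(t)=e^{tA}u_0+K_t(v-e^{TA}u_0),\qquad p_v(t)=e^{(T-t)A}Q_T^{-1}(v-e^{TA}u_0).$$

Let $B(z,w)$ and $R(z,w)$ be the kernels, at $x-x'$, of $K_te^{(T-s)A}$ and $Q_T^{-1}e^{(2T-t-s)A}$. Put $\hat G=G-B$. Gaussian conditioning in each Fourier mode gives

$$X=\bar u_{X(T)}+U,\qquad U(z)=\int\hat G(z,w)\,W(\mathrm dw).$$

The field $U$ is independent of $X(T)$ and has covariance $\Sigma=\hat G\hat G^*$. The *linear bridge* $\mathbb Q^v$ is the law of $\bar u_v+U$.

Let $c_r$ be the wrapped Cauchy density on $\mathbb T$ with scale $\sqrt r$. Set

$$c(z,w)=\tfrac13\big(c_{|t-s|}+c_{2T-t-s}+c_1\big)(x-x'),\qquad \omega(t)=1+(T-t)^{-\beta}\mathbf 1_{T-1<t<T}.$$

The function $c$ is symmetric and is a probability density in $x'$. The weight $\omega$ is integrable and non-decreasing on $[0,T)$.

**Lemma 2.3.** The operator $K$ maps $C(\mathbb T)$ boundedly into $C(D)$, and

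(a) $|G(z,w)|+|B(z,w)|\le Ce^{-|t-s|/2}c(z,w)$ for $s\ne t$;

(b) $|B(z,w)|\le C\omega(t)$ for $t<T$;

(c) $|R(z,w)|\le C\omega(t)\omega(s)e^{-|t-s|/2}c(z,w)$ for distinct $s,t<T$;

(d) $|p_v(z)|\le C(\|u_0\|_\infty+\|v\|_\alpha)\,\omega(t)$ for $t<T$.

The proof is in Appendix A.

### 2.3 Model of computation

We use exact real arithmetic. Arithmetic operations, comparisons, elementary functions, uniform and Gaussian draws, and evaluations of $f$ or a partial derivative of $f$ have unit cost.

We regard the linear equation as solved. Thus we also assign unit cost to evaluating $\bar u_v$, $p_v$, $G$, $B$, $R$ and $\Sigma$, and the means and covariances involving the Gaussian field $N$ of Section 3.1. These are explicit Fourier series that do not involve $f$. Some convention of this kind is needed even when $f=0$.

A Gaussian field is revealed only at the points where it is read, each value being drawn conditionally on the earlier ones. With an updated Cholesky factorisation, the $n$th reading takes $O(n^2)$ operations and covariance evaluations.

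A *step* is a unit-cost operation or a reading. The *size* of a procedure is the $L^3$ norm of its number of steps. Finite size therefore implies finite expected cost, and polynomial size implies polynomial expected cost. Minkowski's inequality gives two rules.

- If a procedure draws $J$ and then makes $J$ calls of size at most $\mathsf s$, these calls have total size at most $\|J\|_{L^3}\,\mathsf s$.
- If independent trials have size $\mathsf s$ and success probability at least $p$, then running them until the first success has size at most $\sum_{k\ge0}(1-p)^{k/3}\mathsf s\le3\mathsf s/p$.

## 3 Two representations of the bridge measure

### 3.1 An adapted change of variables

Fix a finite set $\mathcal T\subset(0,T]$ containing $T$. For $s<T$ let $\bar s$ be the first element of $\mathcal T$ larger than $s$. Define

$$G_0(z,w)=\frac{(\bar s-t)^+}{\bar s-s}G(z,w),\qquad G_1(z,w)=\frac{\mathbf 1_{t<\bar s}}{\bar s-s}G(z,w).$$

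Let $\Theta_0(X)$ be the solution of the Volterra equation $u=X+G_0f(u)$. The map $\Theta_0$ is continuous and adapted. Since $G_0(z,\cdot)=0$ for $t\in\mathcal T$,

$$\Theta_0(X)(t)=X(t)\qquad\text{for }t\in\mathcal T. \tag{3}$$

With $u=\Theta_0(X)$, put

$$\eta=G_1f(u),\qquad N(w)=\int G_1(z,w)\,W(\mathrm dz),\qquad S=\langle f(u),N\rangle-\tfrac12\langle\eta,\eta\rangle .$$

**Proposition 3.1.** The bridge exists and is unique. It is given by

$$\int F\,\mathrm d\mathbb P^v=\frac{\mathbb E^v[F(\Theta_0X)e^S]}{\mathbb E^v[e^S]}, \tag{4}$$

where $\mathbb E^v$ refers to the Gaussian law of $(X,N)$ given $X(T)=v$. Under this law, the absolute mean and the standard deviation of each $N_i(w)$ are at most $\nu(w):=C(\bar s-s)^{-\beta}$.

*Proof.* The semigroup property gives $GG_1=G-G_0$. Hence $u=X+Gf(u)-G\eta$, which is (1) with noise $\dot W-\eta$.

For $s<t<\bar s$ we have

$$(\bar s-s)^{-1}\le(\bar s-s)^{-3/4}(\bar s-t)^{-1/4}. \tag{5}$$

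So $|\eta(z)|\le C(\bar t-t)^{-1/4}$, and $\langle\eta,\eta\rangle$ has a deterministic bound. By Girsanov's theorem, $u$ has the law of the solution of (1) under the density $\exp(\int\eta\cdot\mathrm dW-\frac12\langle\eta,\eta\rangle)$.

Since $\|P_r\|_{L^2}^2\le Cr^{-1/2}$, we have $\|G_1(\cdot,w)\|_{L^2}\le C(\bar s-s)^{-3/4}$. This is integrable in $w$. The stochastic Fubini theorem gives $\int\eta\cdot\mathrm dW=\langle f(u),N\rangle$, so the density is $e^S$.

Let $n_v=G_1^*p_v$. By Lemma 2.3(d), $n_v(w)$ is a continuous affine function of $v\in\mathcal V$, and

$$|n_v(w)|\le C(1+\|v\|_\alpha)(\bar s-s)^{-\beta}$$

with $C$ independent of $v$. The variables $n_{X(T)}(w)$ and $N(w)$ have the same covariance with every Fourier coefficient of $X(T)$. Thus, with $\hat N=N-n_{X(T)}$, the pair $(U,\hat N)$ is independent of $X(T)$. The conditional law of $(X,N)$ is that of $(\bar u_v+U,\,n_v+\hat N)$. Conditioning reduces variances and $\beta>3/4$, so the bounds on $N$ follow.

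By (3), $u(T)=X(T)$. Hence (4) is a conditional distribution of the solution given its terminal value. As $\nu$ is integrable, Jensen's inequality shows that $\int|\hat N|$ has all exponential moments. Dominated convergence then gives weak continuity in $v$.

Finally, the law of $u(T)$ has the positive density $\mathbb E^v[e^S]$ with respect to the law of $X(T)$, which has full support in $\mathcal V$. Two continuous versions therefore agree on a dense set, and so everywhere. ∎

### 3.2 An anticipating change of variables

The field $N$ is unbounded, which obstructs estimates that are uniform in $L$. We now remove it at the price of a determinant.

By Lemma 2.3(a), $G$ and $\hat G$ have norm at most $C$ on bounded functions. For small $\|f\|$, the equation

$$u=\phi+\hat Gf(u)$$

therefore has a unique solution $u=\Theta(\phi)$, and $u(T)=\phi(T)$. With $w_0=w_n$, define

$$\Psi(u)=\langle p_v,f(u)\rangle-\tfrac12\langle f(u),Rf(u)\rangle+\sum_{n\ge1}\frac1n\int_{D^n}\operatorname{tr}\prod_{k=1}^n\Big[\hat G(w_{k-1},w_k)f'(u(w_k))\Big]\mathrm dw . \tag{6}$$

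We call the last integrals *loops*. If $w_k$ has the earliest time $s_k$ in a loop, then $G(w_k,w_{k+1})=0$. Lemma 2.3(b) then gives

$$|\hat G(w_k,w_{k+1})|\le C\omega(s_k)\le C\omega(s_j)\qquad\text{for every vertex }w_j. \tag{7}$$

**Proposition 3.2.** There is a constant $C$ such that, if $\|f\|\le1/C$, then $\mathbb P^v$ is the image under $\Theta$ of the measure

$$\pi(\mathrm d\phi)\propto e^{\Psi(\Theta\phi)}\,\mathbb Q^v(\mathrm d\phi).$$

*Proof.* Let $\mathsf J$ be spatial convolution with a Fejér kernel, and let $\mathcal E$ be its finite-dimensional range. We first replace $f(u)$ by $\mathsf Jf(u)$, and write $\Theta_{\mathsf J}$ for the corresponding map.

Fix $U$. The modified equation reads $u=U+\bar u_{X(T)}+G\mathsf Jf(u)$. Its solution has $u(T)=v$ exactly when

$$u=\Theta_{\mathsf J}(U+\bar u_v)\qquad\text{and}\qquad X(T)=v-(G\mathsf Jf(u))(T).$$

So $X(T)\mapsto u(T)$ is a bijection with a continuously differentiable inverse, and it changes only the coordinates in $\mathcal E$. These coordinates of $X(T)$ are independent of the others. By the finite-dimensional change of variables formula, the law of $u(T)$ given $U$ has density

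$$\exp\Big(\langle p_v,\mathsf Jf(u)\rangle-\tfrac12\langle\mathsf Jf(u),R\mathsf Jf(u)\rangle\Big)\,\Big|\det\big[I-(\mathsf a-\hat{\mathsf a})(I-\hat{\mathsf a})^{-1}\big]\Big|$$

with respect to the law of $X(T)$. Here $\mathsf a=G\mathsf Jf'(u)$ and $\hat{\mathsf a}=\hat G\mathsf Jf'(u)$, and we used Sylvester's determinant identity. Both operators have norm at most $1/2$, and their difference $B\mathsf Jf'(u)$ has finite rank.

The operator in brackets equals $(I-\mathsf a)(I-\hat{\mathsf a})^{-1}$. For $0\le r\le1$,

$$\frac{\mathrm d}{\mathrm dr}\log\det\big[(I-r\mathsf a)(I-r\hat{\mathsf a})^{-1}\big]=\operatorname{tr}\big[(I-r\hat{\mathsf a})^{-1}\hat{\mathsf a}-(I-r\mathsf a)^{-1}\mathsf a\big].$$

The logarithm of the determinant is therefore $\sum_n\operatorname{tr}(\hat{\mathsf a}^n-\mathsf a^n)/n$. A loop made only of kernels $G\mathsf J$ vanishes, since time cannot decrease strictly around a cycle. So $\operatorname{tr}(\hat{\mathsf a}^n-\mathsf a^n)$ is the $n$th loop in (6), with $\hat G\mathsf J$ in place of $\hat G$.

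Now let the order of $\mathsf J$ tend to infinity. The solutions of the modified equation converge uniformly by Gronwall's lemma, and $\Theta_{\mathsf J}\phi\to\Theta\phi$ by contraction. The first two terms of (6) converge by Lemma 2.3(c) and (d).

For fixed distinct times, the spatial kernels in a loop are continuous, so the spatial integral converges. Since $\mathsf J$ is an average, (7) and Lemma 2.3(a) bound this integral by

$$L\,(C\|f\|)^n\,\omega(s_k)\prod_{j\ne k}e^{-|s_j-s_{j+1}|/2},$$

where $s_k$ is the earliest time. The time integral of this bound is at most $nLT(C\|f\|)^n$, which is summable. The log-densities thus converge to $\Psi$.

They are also bounded by a constant multiple of $1+\|v\|_\alpha$, whose exponential is integrable by Fernique's theorem. For bounded continuous $F$ we obtain

$$\mathbb E F(u)=\int\mathbb P(X(T)\in\mathrm dv)\int F(\Theta\phi)\,e^{\Psi(\Theta\phi)}\,\mathbb Q^v(\mathrm d\phi).$$

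The inner integral is continuous in $v$, and $(\Theta\phi)(T)=v$. The uniqueness in Proposition 3.1 completes the proof. ∎

## 4 Exact sampling by subsampling

### 4.1 Subsampling inside nonlinear functions

An *estimator of $\xi\in\mathbb R$ with range $\rho$* is a random procedure whose output has mean $\xi$ and absolute value at most $\rho$. Separate calls use independent randomness. If $\xi$ depends on a Gaussian field, these properties are understood conditionally on the field, and size bounds hold uniformly over its realisations.

**Lemma 4.1.** There is a constant $C_1\ge1$, depending only on $q$, with the following property. Let $d\le q$ and let $x_0\in\mathbb R^d$ be known. Suppose that the coordinates of $\xi\in[-1,1]^d$ have estimators with range $\rho$. Let $F$ and its partial derivatives up to order $8d$ be continuous, computable and bounded by $b$ on $x_0+[-2,2]^d$.

Then $F(x_0+\xi)$ has an estimator with range $C_1b$. Its number of calls is drawn in advance. Both this number and the number of other steps have $L^3$ norm at most $C(1+\rho^2)$.

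The new range does not depend on $\rho$. This is what allows the lemma to be used recursively.

*Proof.* Fix a piecewise polynomial cutoff $\chi$ of class $C^{8d}$, equal to one on $[-1,1]^d$ and supported in $(-2,2)^d$. Put

$$\tilde F=\prod_i(1-\partial_i^2)^4\,[\chi F(x_0+\cdot)].$$

With $\vartheta$ uniform on $[-\pi,\pi]^d$, Fourier inversion gives

$$F(x_0+\xi)=\sum_{k\in\mathbb Z^d}\prod_i(1+k_i^2)^{-4}\;\mathbb E\big[\tilde F(\vartheta)e^{-\mathrm ik\cdot\vartheta}\big]\,e^{\mathrm ik\cdot\xi}.$$

Draw $\vartheta$, and draw $k$ with probability proportional to $\prod_i(1+k_i^2)^{-4}$. Set

$$r=\rho\sum_i|k_i|,\qquad \lambda=1+r^2,\qquad \lambda'=\sqrt{\lambda^2+r^2}.$$

Draw $J\sim\text{Poisson}(\lambda')$ and independent estimates $\hat\xi_1,\dots,\hat\xi_J$ of $\xi$. The variable

$$e^{\lambda'-\lambda}\prod_{j\le J}\frac{\lambda+\mathrm ik\cdot\hat\xi_j}{\lambda'}$$

has mean $e^{\mathrm ik\cdot\xi}$ and modulus at most $e^{r^2/(2\lambda)}\le e^{1/2}$. Multiply it by $\tilde F(\vartheta)e^{-\mathrm ik\cdot\vartheta}$ and by the normalising constant of the law of $k$, and return the real part. The moment bounds follow from $\mathbb E|k|^6<\infty$. ∎

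Applying the lemma to $\xi/b$ and $F(s)=bs$ reduces the range of an estimator.

**Corollary 4.2.** Suppose that $\xi$ has an estimator with range $\rho$, and that $|\xi|\le b$ is known. Then $\xi$ has an estimator with range $2C_1b$, whose size is larger by a factor of at most $C(1+\rho^2/b^2)$.

**Lemma 4.3.**

(a) If $H$ has an estimator with values in $[0,\Lambda]$, then an event of probability $e^{-H}$ can be simulated with $\text{Poisson}(\Lambda)$ calls.

(b) If $\xi$ has an estimator with range $\rho$ and size $\mathsf s$, then $\mathcal N(\xi,1)$ can be sampled with size $C(1+\rho^2)\mathsf s$.

*Proof.* (a) Let each call, with output $\hat H$, cause a rejection with probability $\hat H/\Lambda$. The number of rejections is Poisson with mean $H$.

(b) Suppose that $\rho\le1$. Propose $y\sim\mathcal N(0,2)$ and accept with probability $e^{-H}$, where $H=y^2/4-y\xi+1$. The natural estimator of $H$ lies in $[0,(1+|y|/2)^2]$, so (a) applies. An accepted value has law $\mathcal N(\xi,1)$. By Jensen's inequality, the acceptance probability is at least $e^{-3/2}$.

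For general $\rho$, add $n=\lceil\rho^2\rceil$ independent samples from $\mathcal N(\xi/\sqrt n,1)$ and divide by $\sqrt n$. ∎

**Remark 4.4.** Some estimators below call themselves. In each case, the tree of calls does not depend on the returned values. We justify them by stopping the recursion at depth $n$ and returning exact values there. The stopped estimator is unbiased by induction. If its size is bounded uniformly in $n$, then the full recursion terminates almost surely and obeys the same size bound. It is then unbiased by bounded convergence.

### 4.2 Sampling bridges over an arbitrary horizon

**Theorem 4.5.** Let $T,L>0$ and $\mu\ge0$, and let Assumption 2.1 hold. For any $z_1,\dots,z_m\in(0,T)\times\mathbb T$, there is an algorithm with finite expected cost whose output has exactly the law of $(u(z_1),\dots,u(z_m))$ under $\mathbb P^v$.

*Proof.* Let $\mathcal T$ consist of $T$ and the times of the $z_l$. By (3), $u(z_l)=X(z_l)$. Under $\mathbb E^v$, write $(X(z_l))_l$ as an injective affine function of a standard Gaussian vector $y$. By (4), we must sample the density proportional to

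$$e^{-|y|^2/2}Z(y),\qquad Z(y)=\mathbb E^v[e^S\mid y].$$

*Step 1: an estimator of $f_i(u(z))$ given $X$.* We have $u(z)=X(z)+G_0f(u)(z)$, and the components of the last term are bounded by $b=1+T\|f\|$. Apply Lemma 4.1 to $f_i(X(z)+b\,\cdot)$. This gives the range $\rho_1=C_1\|f\|b^{8q}$.

To estimate a component of $G_0f(u)(z)$, draw $s$ uniformly in $[0,T]$ and return zero if $s\ge t$. Otherwise draw $x'$ from the normalised heat kernel $e^{\mu(t-s)}P_{t-s}(x-\cdot)$. Return a recursive estimate of the corresponding component of $f(u(w))$, multiplied by $Te^{-\mu(t-s)}(\bar s-t)^+/(\bar s-s)$. The range is $T\rho_1$.

The size $\mathsf s(t)$ of a call at time $t$ satisfies

$$\mathsf s(t)^3\le C+C\int_0^t\mathsf s(r)^3\,\mathrm dr.$$

Gronwall's lemma and Remark 4.4 show that the estimator is valid and has bounded size.

*Step 2: an estimator of $Z(y)$.* Write $\langle\eta,\eta\rangle$ as an integral over three points. By (5), its time weights are dominated by a product of power laws with exponents $1/2$, $3/4$ and $3/4$. Draw the times from these laws and the positions from heat kernels around a uniform point. Two calls to Step 1 then give an estimator of $\frac12\langle\eta,\eta\rangle$ with constant range. After adding this constant to make the estimator non-negative, Lemma 4.3(a) yields an estimator of $e^{-\langle\eta,\eta\rangle/2}$ with range $C$.

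Next put $\rho_0=q\int\nu$ and $\gamma=2\rho_0\rho_1$. Draw $n\ge0$ with probability $2^{-n-1}$. Draw $w_1,\dots,w_n$ with density proportional to $\nu$, and draw uniform components $i_1,\dots,i_n$. Let $N_k=N_{i_k}(w_k)/\nu(w_k)$, and let $\hat f_k$ estimate $f_{i_k}(u(w_k))$. Given $(X,N)$, the variable

$$\frac{2^{n+1}\rho_0^n}{n!}\prod_{k\le n}\hat f_kN_k \tag{8}$$

has mean $e^{\langle f(u),N\rangle}$. By the arithmetic-geometric mean inequality, its absolute value is at most $4\Xi$, where

$$\Xi=\frac1n\sum_{k\le n}\cosh(\gamma N_k),$$

and $\Xi=1$ if $n=0$.

Given $y$ and the drawn points, each $N_k$ has variance at most one and absolute mean at most $1+|y|$. The conditional mean $\bar\Xi$ of $\Xi$ is therefore explicit and at most $e^{\gamma(1+|y|)+\gamma^2/2}$.

Now use a fresh copy of $(X,N)$, drawn from its conditional law tilted by $\Xi/\bar\Xi$. This law is an explicit finite mixture of Gaussian laws with shifted means and unchanged covariance. Return the product of (8), the factor $\bar\Xi/\Xi$ and the estimate of $e^{-\langle\eta,\eta\rangle/2}$. This is an estimator of $Z(y)$ with size $C$ and range $e^{C(1+|y|)}$.

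*Step 3: rejection.* Jensen's inequality gives $\log Z(y)\ge\mathbb E^v[S\mid y]\ge-C(1+|y|)$. So $1/b_y\le Z(y)\le b_y$ for a known $b_y=e^{C(1+|y|)}$.

Apply Lemma 4.1 to $Z(y)/b_y$ and the function $s\mapsto\log(b_ys)$, cut off smoothly below $b_y^{-2}$. Then apply Corollary 4.2 with the bound $\log b_y$. We obtain an estimator of $\log Z(y)$ with range $C(1+|y|)$ and size $e^{C(1+|y|)}$.

Propose $y\sim\mathcal N(0,2I)$ and accept with probability $e^{-H}$, where

$$H=|y|^2/4-\log Z(y)+C'.$$

For large $C'$ the estimator of $H$ lies in $[0,C(1+|y|^2)]$, so Lemma 4.3(a) applies. An accepted value has the required density. A trial has positive success probability, and it has finite size because $y$ is Gaussian. ∎

## 5 A fully local algorithm

The constants in Theorem 4.5 grow at least exponentially with $LT$, because one rejection step corrects the whole field. We now avoid this. In Sections 5.1–5.3 we assume that $L\ge1$ and

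$$V\|f\|\le\varepsilon_0, \tag{9}$$

where $\varepsilon_0>0$ depends only on $q$ and $\alpha$ and will be decreased finitely many times.

### 5.1 Langevin dynamics started in the infinite past

Differentiating (6) gives $\Psi'(u)\dot u=\langle\psi(u),\dot u\rangle$, where

$$
\begin{aligned}
\psi_i(u)(w)={}&\partial_if(u(w))\cdot\big(p_v-Rf(u)\big)(w)\\
&+\sum_{n\ge1}\int\operatorname{tr}\big[\partial_if'(u(w))\,\hat G(w,w_1)f'(u(w_1))\cdots f'(u(w_{n-1}))\hat G(w_{n-1},w)\big]\,\mathrm dw_1\cdots\mathrm dw_{n-1}.
\end{aligned}
$$

The term $n=1$ is $\hat G(w,w)\operatorname{tr}\partial_if'(u(w))$. At $u=\Theta\phi$ we have $\Theta'(\phi)=\sum_j(\hat Gf'(u))^j$. The gradient of $\Psi\circ\Theta$, preconditioned by $\Sigma$, is therefore

$$\Upsilon(u)=\hat G\hat G^*\sum_{j\ge0}\big(f'(u)^{\top}\hat G^*\big)^j\psi(u). \tag{10}$$

We introduce a sampler time $\tau\le0$, distinct from the physical time $t$. Write $\mathbf z=(\tau,z)\in\mathcal S=(-\infty,0]\times D$. For a field $u$ on $\mathcal S$, let $u_\tau=u(\tau,\cdot)$ and define

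$$\mathcal F(u)(\mathbf z)=\hat Gf(u_\tau)(z)+\int_{-\infty}^\tau e^{-(\tau-\tau')}\,\Upsilon(u_{\tau'})(z)\,\mathrm d\tau'. \tag{11}$$

The next lemma is the source of uniformity in $L$ and $T$.

**Lemma 5.1.** Given $\mathbf z$, $i\le q$ and $n\ge1$, one can draw in $O(n)$ steps a weight $\Lambda_n$, points $\mathbf w_1,\dots,\mathbf w_n\in\mathcal S$ and functions $F_1,\dots,F_n$ with the following properties. Their law does not depend on $u$. Each $F_k$ is a partial derivative, of order at most two, of a component of $f$. Moreover,

$$\mathcal F_i(u)(\mathbf z)=\sum_{n\ge1}\mathbb E\Big[\Lambda_n\prod_{k\le n}F_k(u(\mathbf w_k))\Big],\qquad|\Lambda_n|\le C^nV. \tag{12}$$

For each $k$ and each $I\subset[0,T]$, the probability that $\Lambda_n\ne0$ and $\mathbf w_k$ has physical time in $I$ is at most $C\int_I\omega$.

*Proof.* Each term of (10) is a chain of kernels $\hat G$ or $\hat G^*$ from $z$ to a vertex $w$. At $w$ it ends with a factor $p_v(w)$, with an edge $R(w,\cdot)$, or with a loop through $w$.

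Split each loop according to its earliest vertex, and expand all matrix products into components. Including the first term of (11), there are at most $C^n$ terms with $n$ factors $F_k$. Each has at most $n+1$ integration variables in $D$. Choose a term uniformly. If it comes from $\Upsilon$, draw $\tau-\tau'$ from the standard exponential law.

If the term has a loop, set aside the edge leaving its earliest vertex. The remaining edges form a tree rooted at $z$. Draw the vertices of this tree successively. Given a parent $(t,x)$, draw the time $s$ of its child from the density on $\mathbb R$ proportional to

$$e^{-|t-s|/2}+\omega(s)-1. \tag{13}$$

If $s\notin(0,T)$, return weight zero. Otherwise draw the position of the child from $c$. The mass of (13) depends only on $\alpha$, and (13) lies between $\omega(s)e^{-|t-s|/2}$ and $\omega(s)$. The upper bound proves the last assertion of the lemma.

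Let $\Lambda_n$ be the resulting importance weight. By Lemma 2.3(a), each tree edge $\hat G$ or $\hat G^*$ contributes at most $C/\omega(s)$, where $s$ is the time of the child. By Lemma 2.3(c), (d) and (7), the factor $p_v(w)$, the edge $R$ or the edge set aside contributes at most $CV\omega(s_w)$, where $s_w$ is the time of $w$. The edge entering $w$ cancels this single factor $\omega(s_w)$. Hence $|\Lambda_n|\le C^nV$. ∎

The series (12) can be differentiated term by term with respect to bounded perturbations of $u$. For small $\varepsilon_0$ we obtain

$$\|\mathcal F(u)\|_\infty\le\tfrac14,\qquad\|\mathcal F'(u)\dot u\|_\infty\le\min\Big(\tfrac14,\;C\int_I\omega\Big)\|\dot u\|_\infty, \tag{14}$$

whenever $\dot u$ vanishes at physical times outside $I$. The same bounds hold for each of the two terms in (11).

Let $\Gamma$ be the Gaussian field on $\mathcal S$ with mean $\bar u_v(z)$ and independent components of covariance $e^{-|\tau-\tau'|}\Sigma(z,z')$.

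**Proposition 5.2.** The equation $u=\Gamma+\mathcal F(u)$ has a unique solution, and $u|_{\tau=0}$ has law $\mathbb P^v$.

*Proof.* Existence and uniqueness follow from (14), by contraction for the bounded field $u-\Gamma$. Put $\phi_\tau=u_\tau-\hat Gf(u_\tau)$, so that $u_\tau=\Theta\phi_\tau$. Since $\Gamma$ is a stationary Ornstein-Uhlenbeck process in $\tau$,

$$\mathrm d\phi=\big(\bar u_v-\phi+\Upsilon(\Theta\phi)\big)\mathrm d\tau+\sqrt2\,\mathrm d\mathsf W, \tag{15}$$

where $\mathsf W$ is a Wiener process with covariance $\Sigma$.

This equation preserves $\pi$. To see this, let $(h_i)$ be an orthonormal basis of the Cameron-Martin space of $U$. The function $\Phi=\Psi\circ\Theta$ is bounded and has a bounded Lipschitz derivative. The Langevin equation on $\mathbb R^n$ preserves the density proportional to

$$\exp\Big(\Phi\big(\bar u_v+\textstyle\sum_{i\le n}\xi_ih_i\big)-|\xi|^2/2\Big).$$

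Written for $\phi=\bar u_v+\sum_{i\le n}\xi_ih_i$, it is (15) with $\Sigma$ replaced by $\sum_{i\le n}h_i\otimes h_i$. These kernels converge uniformly to $\Sigma$, so the drifts converge uniformly. The Gaussian series for the reference measure and for the noise converge uniformly almost surely, the latter on compact time intervals. Gronwall's lemma then passes invariance to the limit.

By (14), $\Upsilon\circ\Theta$ has Lipschitz constant at most $\frac14\cdot\frac43=\frac13$. Two solutions of (15) with the same noise therefore approach each other at rate $2/3$. Compare $\phi$ with a solution started from $\pi$ at time $-n$. Their distance at time $-n$ is bounded in probability, so $\phi_0$ has law $\pi$. Proposition 3.2 completes the proof. ∎

### 5.2 Local estimators

Call $z_1,\dots,z_m$ *$\Delta$-separated*, for $\Delta\in(0,1]$, if

$$\Delta\le t_l\le T-\Delta,\qquad|t_l-t_k|+\operatorname{dist}(x_l,x_k)^2\ge\Delta\quad(k\ne l).$$

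Fix such points and put $M=mq$. We first isolate a small amount of noise around each point. For $h\le\Delta/8$, let

$$e_l(t,x)=\chi_0\Big(\frac{t-t_l}{h}\Big)\,\chi_0\Big(\frac{\operatorname{dist}(x,x_l)}{\sqrt h}\Big),\qquad\chi_0(r)=\big((1-r^2)^+\big)^3 .$$

These functions have disjoint supports in $(0,T)\times\mathbb T$. Put $a=\|(\partial_t-A)e_l\|_{L^2}^{-1}$. This number is explicit, and $a^2$ is comparable to $\sqrt h$.

The vectors $\zeta_l=a\int(\partial_t-A)e_l\,\mathrm dW$ are independent and standard Gaussian. Their covariance with $X(z)$ is $ae_l(z)$ in each component. This vanishes at $t=T$, so their covariance with $U(z)$ is the same. Hence $\Sigma-a^2\sum_le_l\otimes e_l$ is a covariance. So is $e^{-|\tau-\tau'|}-e^{\tau+\tau'}$ on $\tau,\tau'\le0$. We may therefore realise $\Gamma$ as

$$\Gamma=\Gamma_0+aE\zeta,\qquad(E\zeta)(\tau,z)=e^\tau\sum_le_l(z)\zeta_l .$$

Here $\zeta\sim\mathcal N(0,I_M)$ is independent of the Gaussian field $\Gamma_0$, which has mean $\bar u_v$ and covariance

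$$e^{-|\tau-\tau'|}\Sigma(z,z')-a^2e^{\tau+\tau'}\sum_le_l(z)e_l(z').$$

Let $\Pi$ evaluate a field at the points $(0,z_l)$. Then $\Pi E=I$, and both $\Pi$ and $E$ have norm one for $\|\cdot\|_\infty$. We wish to sample $\Pi u$.

For $y\in\mathbb R^M$, let $u^y$ be the solution of

$$u^y=\Gamma_0+Ey+(I-E\Pi)\mathcal F(u^y), \tag{16}$$

and put $g(y)=\Pi\mathcal F(u^y)$. By (14), the right side of (16) is a contraction with constant $1/2$. So $g$ is well defined and continuously differentiable.

The solution in Proposition 5.2 satisfies $\Pi u-\Pi\Gamma_0=y$ exactly when $a\zeta=y-g(y)$. Given $\Gamma_0$, the vector $\Pi u-\Pi\Gamma_0$ thus has density proportional to

$$\exp\Big(-\frac{|y-g(y)|^2}{2a^2}\Big)\,\big|\det(I-g'(y))\big|. \tag{17}$$

The next algorithm evaluates the ingredients of (17) locally. It uses a small constant $\delta\in(0,1/2)$, fixed in the proof of Lemma 5.3.

> **Algorithm 1.** Estimator of $\mathcal F_i(u^y)(\mathbf z)$ given $\Gamma_0$.
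>
> 1. Choose $n\ge1$ with probability $\delta^n$. With the remaining probability, return $0$.
> 2. Draw $\Lambda_n$, $(\mathbf w_k)$ and $(F_k)$ as in Lemma 5.1.
> 3. For each $k$, obtain an estimate $\hat F_k$ of $F_k(u^y(\mathbf w_k))$ from Lemma 4.1. Take $x_0=(\Gamma_0+Ey)(\mathbf w_k)$ and $\xi=\big((I-E\Pi)\mathcal F(u^y)\big)(\mathbf w_k)$, and estimate $\xi$ by recursive calls.
> 4. Return $\delta^{-n}\Lambda_n\prod_k\hat F_k$.

**Lemma 5.3.** Given $\Gamma_0$, each entry of $g(y)$ and of $g'(y)$ has an estimator with range $1/2$ and size at most $Cm$, uniformly in $y$.

*Proof.* Each point lies in the support of at most one $e_l$. A coordinate of $\xi$ is therefore estimated by at most two recursive calls. If these have range $1/2$, Lemma 4.1 applies with $\rho=1$. The output then has absolute value at most $V(CC_1\|f\|/\delta)^n$.

The size $\mathsf s$ satisfies

$$\mathsf s\le Cm+C\Big(\sum_{n\ge1}n^3\delta^n\Big)^{1/3}\mathsf s .$$

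First choose $\delta$ so that the coefficient of $\mathsf s$ is at most $1/2$. Then choose $\varepsilon_0$ so that the output is bounded by $1/2$. Remark 4.4 gives the claim for $g$.

For the derivative, fix a coordinate vector $\mathsf e\in\mathbb R^M$. Let $\dot u$ and $\dot{\mathcal F}$ be the derivatives of $u^y$ and $\mathcal F(u^y)$ in this direction. They satisfy

$$\dot{\mathcal F}=\mathcal F'(u^y)\dot u,\qquad\dot u=E\mathsf e+(I-E\Pi)\dot{\mathcal F}. \tag{18}$$

Modify Algorithm 1 by choosing $k\le n$ and $j\le q$ uniformly. Replace $\hat F_k$ by $nq$ times the product of an estimate of $\partial_jF_k(u^y(\mathbf w_k))$ and an estimate of $\dot u_j(\mathbf w_k)$.

By (18), the latter estimate has range $2$ and uses at most two recursive calls for $\dot{\mathcal F}$. The output is bounded by $2nqV(CC_1\|f\|/\delta)^n$. The size satisfies $\mathsf s\le Cm+2(\sum_n\delta^n)^{1/3}\mathsf s$. Decreasing $\delta$ and then $\varepsilon_0$ gives the claim as before. ∎

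### 5.3 Sampling the bridge

We state the main result in the original variables of (1).

**Theorem 5.4.** There are constants $\varepsilon_0>0$ and $C<\infty$, depending only on $q$ and $\alpha$, with the following property. Let Assumption 2.1 hold, let $L\ge1$ and $T_*=\min(T,1/\mu)\le1$, and suppose that

$$\sqrt{T_*}\;V\|f\|\le\varepsilon_0. \tag{19}$$

For any $\Delta$-separated points $z_1,\dots,z_m$, the law of $(u(z_1),\dots,u(z_m))$ under $\mathbb P^v$ can be sampled exactly at expected cost at most $C(m/\Delta)^C$.

*Proof.* The rescaling of Section 2.1 multiplies $\|f\|$ by at most $T_*^{3/4}$ and $V$ by at most $T_*^{-1/4}$. It does not decrease $L$ or the separation. So we may assume (2) and (9), and it remains to sample (17).

*Step 1: the density (17) is nearly Gaussian.* Let $I=\bigcup_l[t_l-h,t_l+h]$. Then $\int_I\omega\le6mh/\Delta$, so the factor in (14) for this set is at most $\varepsilon:=Cmh/\Delta$. Assume that $\varepsilon\le1/4$.

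Equation (18) holds for every direction $\mathsf e$ with $\|\mathsf e\|_\infty\le1$. It writes $\dot u$ as the sum of $\dot{\mathcal F}$ and a field supported at times in $I$. Hence

$$\|\dot{\mathcal F}\|_\infty\le\tfrac14\|\dot{\mathcal F}\|_\infty+\varepsilon\big(1+\|\dot{\mathcal F}\|_\infty\big).$$

It follows that $g'(y)$ has operator norm at most $2\varepsilon$ for $\|\cdot\|_\infty$.

Write (17) as $\exp\big(-|y-g(0)|^2/(2a^2)+\ell(y)\big)$, where

$$\ell(y)=-\sum_{j\ge1}\frac{\operatorname{tr}\big(g'(y)^j\big)}j+\frac{(g(y)-g(0))\cdot(2y-g(y)-g(0))}{2a^2}. \tag{20}$$

Using also $\|g\|_\infty\le1/4$, we find

$$|\ell(y)|\le CM\varepsilon a^{-2}(1+|y|^2)\le Cm^2\Delta^{-1}\sqrt h\,(1+|y|^2).$$

Put $H_0(y)=(1+|y|^2)/M$. Take $h=\kappa\Delta^2m^{-6}$, with a constant $\kappa$ so small that

$$h\le\frac\Delta8,\qquad a\le\frac12,\qquad2\varepsilon\le\frac1{8C_1M},\qquad|\ell(y)|\le\frac{H_0(y)}{2C_1}.$$

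*Step 2: an estimator of $\ell(y)$.* By Lemma 5.3 and Corollary 4.2, each entry of $g'(y)$ has an estimator with range $1/(4M)$ and polynomial size. The resulting random matrices have norm at most $1/4$.

Draw $j\ge1$ with probability $2^{-j}$. Return $-2^j/j$ times the trace of a product of $j$ independent such matrices. This estimates the series in (20) with range $M$.

For the last term of (20), estimate its two factors independently. In total, $\ell(y)$ has an estimator with range $CMa^{-2}(1+|y|)$. Corollary 4.2 reduces this range to $H_0(y)$. The size remains polynomial in $m/\Delta$, uniformly in $y$.

*Step 3: rejection.* Put $\lambda=(1-2a^2/M)^{-1}\in[1,2]$. The following algorithm uses one realisation of $\Gamma_0$ in all of its trials.

> **Algorithm 2.** Exact local bridge sampler.
>
> 1. Draw $y\sim\mathcal N(\lambda g(0),\lambda a^2I_M)$, using Lemmas 5.3 and 4.3(b) for each coordinate.
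> 2. Accept with probability $e^{\ell(y)-H_0(y)}$, using Step 2 and Lemma 4.3(a). On rejection, return to line 1.
> 3. Output $\Pi\Gamma_0+y$.

Line 2 is valid because the estimator of $H_0-\ell$ lies in $[0,2H_0]$. The proposal density is proportional to $\exp(-|y-g(0)|^2/(2a^2)+H_0(y))$. An accepted $y$ therefore has density (17), and the output has the required law by Proposition 5.2.

Each proposed coordinate has absolute mean at most $1/2$ and variance at most $1/2$. Thus $\mathbb EH_0\le2$ and $\|H_0\|_{L^3}\le C$. By Jensen's inequality, a trial succeeds with probability at least $e^{-4}$, for every realisation of $\Gamma_0$.

Line 1 has size at most $CMma^{-2}$, and line 2 has polynomial size by Step 2. The whole algorithm has size polynomial in $m/\Delta$. A covariance of $\Gamma_0$ costs $O(m)$ to evaluate, so the cost bound follows from Section 2.3. ∎

### 5.4 Scaling with horizon, resolution and volume

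Neither algorithm has a truncation level or a mesh. Condition (19) covers two regimes.

(a) *Short bridges.* Let $f$ and the bound $V$ on the endpoints be arbitrary. Then (19) holds for all $T$ below a threshold that does not depend on $L$. This is the regime of frequent observations of a large system.

(b) *Damped systems.* If $\mu\ge\max\big(1,(V\|f\|/\varepsilon_0)^2\big)$, then (19) holds for every $T$ and every $L\ge1$.

In both regimes, a fixed number of $\Delta$-separated values has bounded expected cost. In regime (b), all interior values on a unit grid can be sampled jointly at a cost polynomial in $LT$. Admissible reaction terms include $f(u)=\sin u$ and the non-conservative field $f(u_1,u_2)=(\sin u_2,-\sin u_1)$.

## 6 Conclusions

Conditioning a nonlinear equation on infinitely many coordinates does not prevent exact simulation at finite expected cost. Under (19), the cost is governed by the number and separation of the requested values, however large the system that surrounds them. Subsampling provides unbiased access to the integrals, and local evaluation confines the work to a finite random tree.

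These are complexity results in the model of Section 2.3. The constant $\varepsilon_0$ is small, the polynomial has high degree, and we have not implemented the algorithms. Three questions remain open here.

(a) Without (19) we prove only that the expected cost is finite. We do not know whether it can always be made polynomial in $L$.

(b) Both proofs use that $f$ is bounded. Bridges for cubic reaction terms need further ideas.

(c) We treat additive noise in one space dimension. Multiplicative noise and equations that require renormalisation are not covered.

## Appendix A: Proof of Lemma 2.3

By (2), $e^{-\mu r}\le e^2e^{-r}$ for $0<r\le2T$. Comparing the Gaussian kernel and its second derivative with the Cauchy kernel on $\mathbb R$, and then periodising, gives

$$P_r\le Ce^{-r}c_r,\qquad|AP_r|\le C(1+r^{-1})e^{-r}c_r,\qquad c_r\le C(1+r^{-1/2}). \tag{21}$$

The operator $-A$ has symbol $\lambda=\mu+k^2$. We write $Q_t$ also for the symbol $\int_0^te^{-2\lambda r}\mathrm dr$. Then

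$$\frac{Q_t}{Q_T}=1-e^{-2\lambda t}\frac{Q_{T-t}}{Q_T},\qquad\frac1{Q_T}=2\lambda+\frac{e^{-2\lambda T}}{Q_T}. \tag{22}$$

Call an operator a *remainder* if its symbol is $\pm e^{-\lambda r}/Q_T$ or $\pm e^{-\lambda r}Q_{t'}/Q_T$, with $T\le r\le4T$ and $0\le t'\le T$. Such a symbol and its first two $\lambda$-derivatives are bounded by $CT^3(1+\lambda T)e^{-\lambda T}$. In either case of (2), this is at most $Ce^{-T/2}e^{-k^2/2}$.

The symbol and its second $k$-derivative thus have $L^1(\mathbb R)$ norm at most $Ce^{-T/2}$. The kernel on $\mathbb R$ is then bounded by $Ce^{-T/2}/(1+x^2)$. By Poisson summation, the kernel on $\mathbb T$ is bounded by $Ce^{-T/2}c_1$.

Let $\sigma=2T-t-s$. By (22), the operators $K_t$, $K_te^{(T-s)A}$ and $Q_T^{-1}e^{\sigma A}$ differ by remainders from

$$e^{(T-t)A},\qquad e^{\sigma A},\qquad-2Ae^{\sigma A},$$

respectively. The claim about $K$ follows.

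Since $\sigma\ge|t-s|$, $\sigma\ge T-t$ and $T\ge|t-s|$, the bounds (21) give (a) and (b).

For (c), we also use $1+\sigma^{-1}\le2\omega(t)\omega(s)$. This is clear for $\sigma\ge1$. For $\sigma<1$ it follows from $\sigma\ge\sqrt{(T-t)(T-s)}$ and $\beta\ge1/2$.

Finally, $p_v(t)$ is the sum of $-2Ae^{(T-t)A}v$ and remainders applied to $v$ and $u_0$. The second derivative of the heat kernel has integral zero, so

$$\|Ae^{rA}v\|_\infty\le C(1+r^{\alpha/2-1})\|v\|_\alpha .$$

This proves (d). ∎
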